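# Singularities of Characteristic Functions away from the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail of a distribution leaves a singularity at the origin of its characteristic function, and no other point is more singular. This paper determines what can happen at the other points, for symmetric laws with a finite moment of some positive order. A positive function is the pointwise Hölder exponent of such a characteristic function if and only if it is even, a lower limit of continuous functions, and minimal at the origin. Further restrictions appear once the tail mass is spread out. Consider laws whose tail is of exact order $x^{-\alpha}$ and which give mass $O(x^{-\alpha-\beta})$ to unit intervals at distance $x$, where $0\le\beta\le1$. We characterize the sets that arise as the set of points of exponent $\alpha$. The criterion bounds the correlation dimension of convolution powers by $1-\beta$, and for $0<\beta<1$ it cannot be expressed through Hausdorff dimension. For densities of exact order $|x|^{-\alpha-1}$, the exponent functions on the positive axis are exactly those of a Sobolev class. Among pointwise limits of continuous functions, they are characterized by a Hausdorff dimension bound.

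## 1 Introduction

Heavy tails can be detected through the characteristic function $\phi(t)=\mathbb E[e^{itX}]$. Gonçalvès and Riedi (2005) built a wavelet estimator on this principle for the critical order

$$\lambda_+=\sup\{r\ge0:\mathbb E|X|^r<\infty\}.$$

Their analysis concerns $\operatorname{Re}\phi$, so we take $X$ to be symmetric throughout. The *Hölder function* of a continuous function $f$ is

$$h_f(t)=\sup\{r\ge0: f(t+u)-P(u)=O(|u|^r)\text{ as }u\to0\text{ for some polynomial }P\}.$$

Two facts underlie their estimator. First, $h_\phi(0)=\lambda_+$. Second, for a wavelet with nonnegative Fourier transform, the wavelet transform of $\phi$ is largest at the origin at every scale. It follows that $h_\phi(t)\ge\lambda_+$ everywhere.

We ask whether this inequality is all that the tail imposes on $h_\phi$. In particular, what can the *critical set*

$$E_\phi=\{t:h_\phi(t)=\lambda_+\}$$

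look like? For a non-Gaussian stable law it is $\{0\}$. For the law with masses proportional to $2^{-k\alpha}$ at $\pm2^k$, $k\ge1$, the function $\phi$ is a Weierstrass function and $E_\phi=\mathbb R$.

The answer depends on how evenly the tail mass is spread. For $0<\alpha<\infty$ and $0\le\beta\le1$, consider the condition

$$P[|X|>x]\asymp x^{-\alpha},\qquad P[x\le|X|\le x+1]=O(x^{-\alpha-\beta})\qquad(x\to\infty).\tag{1}$$

Its second half is void for $\beta=0$. The case $\beta=1$ contains the densities bounded between two multiples of $|x|^{-\alpha-1}$, for which Gonçalvès and Riedi analyze the bias of their estimator (their Proposition 7). Our results are as follows.

- A function $h:\mathbb R\to(0,\infty]$ equals some $h_\phi$ if and only if it is even, a lower limit of continuous functions, and minimal at $0$. If $h(0)=\alpha<\infty$, one can also require $P[|X|>x]\sim x^{-\alpha}$ (Theorem 5).
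- Under (1), the critical sets are exactly the symmetric $G_\delta$ sets $E\ni0$ with $D(E)\le1-\beta$. Here $D(E)$ is the supremum of the correlation dimensions of all convolution powers of probability measures with compact support in $E$ (Theorem 8).
- For densities of exact order $|x|^{-\alpha-1}$, the functions $h_\phi$ on $(0,\infty)$ are exactly the Hölder functions of the Sobolev class $\bigcap_{s<\alpha+1/2}H^s(\mathbb R)$. An even pointwise limit $h$ of continuous functions, with minimum $h(0)=\alpha$, occurs if and only if $\{h\le\alpha+\gamma\}$ has Hausdorff dimension at most $2\gamma$ for every $\gamma\ge0$ (Theorem 9).

As an illustration, take $\beta=1/100$. Some critical sets then have Hausdorff dimension $0.99$, yet no critical set contains the middle-third Cantor set. For $\beta=0$, every symmetric $G_\delta$ set containing $0$ is a critical set.

## 2 Background

This section reviews earlier work and the tools we use. We write $\hat\nu(t)=\int e^{itx}\nu(dx)$, and likewise for densities. Hausdorff dimension is denoted by $\dim$. Whenever an integer $j\ge1$ is in use, $N$ stands for $2^j$.

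### 2.1 Prescribed Regularity

The Hölder functions of continuous functions are exactly the lower limits of sequences of nonnegative continuous functions (Jaffard, 1995; Andersson, 1997; Daoudi, Lévy Véhel and Meyer, 1998). Equivalently, they are the functions $h:\mathbb R\to[0,\infty]$ for which every set $\{h\le r\}$ is a $G_\delta$. Clausel and Nicolay (2011) prescribe upper exponents as well. These constructions do not provide positive definiteness or moments of the Fourier transform.

For Sobolev and Besov functions, Jaffard (1997) bounded the dimension of the sets of given exponent, and Jaffard (2000) showed that the bounds are generically attained. The necessity of the dimension bound in Theorem 9 is an instance of his result.

For characteristic functions, Boas (1967) and Wolfe (1978) relate tails to smoothness on the line. Exponents have been studied for particular series with positive coefficients, from Hardy (1916) to Chamizo and Ubis (2014). We know of no earlier description of the possible Hölder functions or critical sets.

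Theorem 8 is related in spirit to the additive structure of large Fourier coefficients (Chang, 2002). Its proof uses a duality argument of the kind common in the theory of thin sets (Kechris and Louveau, 1987), and the capacitability argument of Choquet (1954). The use of signs in Theorem 9 goes back to Salem and Zygmund (see Kahane, 1985; compare de Leeuw, Kahane and Katznelson, 1977).

### 2.2 Wavelets and Local Regularity

We need the criterion of Jaffard (1991) in the following form.

**Lemma 1** *Let $t\in\mathbb R$ and $r>0$.*

*(a) Let $f=\sum_jf_j$, where $f_j$ is the Fourier transform of a finite complex measure on $[-CN,CN]$ and $\|f_j\|_\infty=O(N^{-\delta})$ for some $\delta>0$. If $|f_j(t+u)|\le C(N^{-1}+|u|)^r$ for all $j$ and $u$, then $h_f(t)\ge r$.*

*(b) Let $f=\hat\nu$ for a finite complex measure $\nu$, and let $\Theta\in C_c^\infty(\mathbb R\setminus\{0\})$. If $h_f(t)>r$, then for all $j$ and $u$*

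$$\Big|\int\Theta(x/N)e^{i(t+u)x}\nu(dx)\Big|\le C(N^{-1}+|u|)^r.$$

**Proof**

We recall the standard argument. In (a) we may assume that $r$ is not an integer. Reproducing $f_j$ by a dilated Schwartz kernel gives $|f_j^{(k)}(t+u)|\le C_kN^k(N^{-1}+|u|)^r$. Hence the Taylor polynomials of degree $\lfloor r\rfloor$ of the $f_j$ at $t$ sum to a polynomial. The Taylor remainders with $N\le1/|u|$ and the Taylor polynomials with $N>1/|u|$ contribute $O(|u|^r)$. The values $f_j(t+u)$ with $N>1/|u|$ contribute at most $C\sum_j\min(|u|^r,N^{-\delta})=O(|u|^r\log(1/|u|))$.

In (b), the integral is the convolution of $f$ with a dilated Schwartz function whose moments all vanish. Subtract a polynomial $P$ with $|f(t+v)-P(v)|\le C|v|^r$ for all $v$, and integrate. ♢

We also use the elementary inequality

$$\sup_I|V|^2\le2N\int_I\big(|V|^2+N^{-2}|V'|^2\big),\tag{2}$$

valid for $C^1$ functions on any interval $I$ of length at least $1/N$.

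### 2.3 Characteristic Function and Moments

Fix an even, smooth $\Psi\ge0$, supported in $1/2\le|x|\le2$, with $\sum_{j\in\mathbb Z}\Psi(2^{-j}x)=1$ for $x\ne0$. It defines a semi-definite wavelet in the sense of Gonçalvès and Riedi. The wavelet transform of $f=\hat\nu$ is

$$W[f](t,s)=\int\Psi(sx)e^{itx}\nu(dx),$$

and $f-\sum_{j\ge1}W[f](\cdot,2^{-j})$ is smooth. The next lemma restates their Lemma 4 and Corollary 6 in terms of $h_\phi$.

**Lemma 2** *For every symmetric law and every $t$, we have $h_\phi(t)\ge h_\phi(0)=\lambda_+$.*

**Proof**

For $0<r<\lambda_+$,

$$|W[\phi](t,1/N)|\le W[\phi](0,1/N)=\mathbb E\Psi(X/N)=O(N^{-r}).$$

So $h_\phi\ge r$ by Lemma 1(a). If $h_\phi(0)>r>0$, Lemma 1(b) gives $\mathbb E\Psi(X/N)=O(N^{-r})$. Summing over scales gives $P[|X|>x]=O(x^{-r})$, so $\lambda_+\ge r$. ♢

## 3 Wavelet Synthesis of Characteristic Functions

We now show how to turn prescribed wavelet data into a probability law. Fix $0<\alpha<\infty$.

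### 3.1 The Exponent of a Sequence

For functions $G_j$ on $\mathbb R$ with $\sup|G_j|\le2^{o(j)}$, put

$$e[G](t)=\sup\Big\{r\ge0:\ \sup_{j,u}\frac{N^{-\alpha}|G_j(t+u)|}{(N^{-1}+|u|)^r}<\infty\Big\}.$$

Then $e[G]\ge\alpha$. The exponent is unchanged if $G_j$ is altered uniformly by an amount that is $O(N^{-M})$ for every $M$. It is also unchanged if $G_j$ is multiplied by a number $a_j>0$ with $\log a_j=o(j)$. To see this, take a weighted geometric mean of the defining bound and the bound $N^{-\alpha}|G_j|\le CN^{-\alpha/2}$, with arbitrarily small weight on the latter.

By Lemma 1, for $f=\hat\nu$,

$$h_f=e[V],\qquad V_j=N^\alpha W[f](\cdot,1/N),\tag{3}$$

provided that $\sup|V_j|\le2^{o(j)}$.

**Lemma 3** *Let $K_n\subset U_n\subset\mathbb R$ and $\gamma_n\ge0$. Let $J_n$ be disjoint finite sets of positive integers, with $G_j=0$ for $j\notin\bigcup J_n$. Assume that*

- *for $j\in J_n$, we have $|G_j|\le N^{-\gamma_n}$, and $G_j$ vanishes at all points whose distance from $\mathbb R\setminus U_n$ is less than $N^{-1/n}$;*
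- *for each $t\in K_n$ there are $j\in J_n$ and $|u|\le2\pi/N$ with $|G_j(t+u)|\ge N^{-\gamma_n-1/n}$.*

*Then, reading a lower limit over a finite index set as $\infty$,*

$$\alpha+\liminf_{n:\,t\in U_n}\gamma_n\ \le\ e[G](t)\ \le\ \alpha+\liminf_{n:\,t\in K_n}\gamma_n.\tag{4}$$

**Proof**

The right inequality follows from the second assumption. Let $r$ be smaller than the left side. Finitely many $n$ may be ignored, so let $n$ be large and $j\in J_n$. If $t\in U_n$, then $N^{-\alpha}|G_j|\le N^{-r}$. If $t\notin U_n$ and $G_j(t+u)\ne0$, then $|u|\ge N^{-1/n}$, and so $N^{-\alpha}\le\min(1,|u|^{n\alpha})\le|u|^r$. ♢

### 3.2 Restoring Positivity

Let $0\le\beta\le1$. Call $(G_j)$ a *$\beta$-sequence* if $G_j=\hat g_j$ for real functions $g_j$ with

$$\|g_j\|_1\le2^{o(j)},\qquad\|g_j\|_\infty\le2^{o(j)}N^{-\beta},\qquad\int_{|x|>2N}|g_j|=O(N^{-M})\ \text{ for every }M.$$

The $g_j$ may change sign. The next result corrects their signs without affecting any exponent away from the origin.

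**Proposition 4** *For every $\beta$-sequence $(G_j)$ there is a symmetric law, with density $p$, such that*

$$P[|X|>x]\sim x^{-\alpha},\qquad p(x)=\tfrac\alpha2|x|^{-\alpha-1}+o(|x|^{-\alpha-\beta}),\tag{5}$$

*and such that $h_\phi(0)=\alpha$ and $h_\phi(t)=e[G](t)$ for all $t\ne0$. In particular, the law satisfies (1).*

**Proof**

After truncating and rescaling, we may assume that $g_j$ is supported in $[-2N,2N]$, with $\|g_j\|_1\le1$ and $\|g_j\|_\infty\le N^{-\beta}$. All sums below run over $j\ge j_0$, with $j_0$ large. Put

$$\tau_j(x)=j^{-3}N^{-\alpha}g_j(|x|-8N),\qquad\tau=\sum\tau_j.$$

The function $\tau_j$ is supported in $6N\le|x|\le10N$, and

$$\hat\tau_j(t)=2j^{-3}N^{-\alpha}\operatorname{Re}\big(e^{8iNt}G_j(t)\big).$$

Lemma 1(a) gives $h_{\hat\tau}\ge e[G]$. Take a smooth $\Theta$ supported in $(5,12)$ and equal to $1$ on $[6,10]$. Then

$$\int\Theta(x/N)e^{itx}\tau(x)\,dx=j^{-3}N^{-\alpha}e^{8iNt}G_j(t),$$

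so Lemma 1(b) gives $h_{\hat\tau}=e[G]$.

Let $b(x)=(1-|x|)_+^2$. Its transform $4(t-\sin t)/t^3$ is smooth and positive, so $\hat b\hat\tau$ also has Hölder function $e[G]$. Let $B_j$ be the indicator of $[-2j^2,2j^2]$ convolved $j$ times with the uniform density on $[-j,j]$. Then $B_j$ is supported in $[-3j^2,3j^2]$, and

$$B_j\ge b,\qquad\|B_j\|_1=4j^2,\qquad|\hat B_j(t)|\le4j^2(j|t|)^{-j}.$$

Define

$$p_j=\tau_j*b+|\tau_j|*B_j\ \ge0.$$

Outside any neighborhood of $0$, the transform of the second term is $O(N^{-M})$ for every $M$. By Lemma 1(a), the sum of these transforms has infinite exponent at every $t\ne0$. Hence $\sum\hat p_j$ has exponent $e[G](t)$ at every $t\ne0$.

Each $p_j$ is even and supported in $5N\le|x|\le11N$, with

$$\|p_j\|_1\le Cj^{-1}N^{-\alpha},\qquad\|p_j\|_\infty\le Cj^{-1}N^{-\alpha-\beta}.$$

For large $j_0$ their total mass is less than $1$. Choose a smooth, even $p_0\ge0$ that carries the remaining mass and equals $\frac\alpha2|x|^{-\alpha-1}$ for large $|x|$. Its transform is smooth away from $0$, because $x^kp_0$ has integrable derivatives of all large orders. The density $p=p_0+\sum p_j$ therefore satisfies (5) and has the required exponents at $t\ne0$. Lemma 2 gives $h_\phi(0)=\alpha$. ♢

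## 4 The Possible Singularities

### 4.1 General Distributions

**Theorem 5** *A function $h:\mathbb R\to(0,\infty]$ is the Hölder function of the characteristic function of a symmetric law if and only if it is even, is a lower limit of continuous functions, and satisfies $h\ge h(0)$. If $h(0)=\alpha<\infty$, the law can be chosen with $P[|X|>x]\sim x^{-\alpha}$.*

**Proof**

Necessity follows from Section 2.1 and Lemma 2. If $h(0)=\infty$, take a Gaussian law. Otherwise let $\alpha=h(0)$, and write $h=\liminf h_m$ with $h_m$ continuous and even. For $m\ge1$ and $\gamma\in\{1/m,2/m,\dots,m\}$ put

$$K=\{|t|\le m:h_m(t)\le\alpha+\gamma\},\qquad U=\{t:h_m(t)<\alpha+\gamma+1/m\}.\tag{6}$$

List the triples $(K,U,\gamma)$ in order of increasing $m$ as $(K_n,U_n,\gamma_n)$.

By the definition of $U$, the left side of (4) is at least $h(t)$. If $h(t)<H<\infty$, then for infinitely many $m$ the point $t$ lies in a set $K$ with $\alpha+\gamma\le H+1/m$. So the right side of (4) is at most $h(t)$.

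Choose even $\chi_n\in C_c^\infty(U_n)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $K_n$. Write $\chi_n=\hat k_n$, where $k_n$ is a real Schwartz function. For all large $j$,

$$\|k_n\|_1+\|k_n\|_\infty\le j,\qquad\int_{|x|>N}|k_n|\le N^{-n},\qquad\operatorname{dist}(\operatorname{supp}\chi_n,\mathbb R\setminus U_n)\ge N^{-1/n}.$$

Pick such a $j=j_n$, with $j_1<j_2<\cdots$. Set $G_j=N^{-\gamma_n}\chi_n$ for $j=j_n$, and $G_j=0$ for all other $j$. This is a $0$-sequence, and $e[G]=h$ by Lemma 3. Apply Proposition 4. ♢

### 4.2 Critical Sets

For a compactly supported probability measure $\mu$, define

$$D(\mu)=\sup\Big\{d\in[0,1]:\ \int_{-R}^R|\hat\mu|^q=O(R^{1-d})\text{ as }R\to\infty,\text{ for some }q\ge1\Big\}.$$

Let $D(E)$ be the supremum of $D(\mu)$ over all such $\mu$ with support contained in $E$.

With $q=2$ fixed, the formula gives the lower correlation dimension of $\mu$. Thus $D(\mu)$ is the limit of the correlation dimensions of the convolution powers $\mu^{*k}$. Closely related quantities are studied by Fraser (2024).

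We first show that a measure with large $D(\mu)$ cannot charge the critical set.

**Lemma 6** *Assume (1). If $D(\mu)>1-\beta$, then $h_\phi(t)>\alpha$ for $\mu$-almost every $t$.*

**Proof**

Choose $d\in(1-\beta,1]$ and $q\ge1$ with $\int_{-R}^R|\hat\mu|^q=O(R^{1-d})$. Put

$$\eta=\frac{d+\beta-1}{4(q+1)}\in(0,1).$$

Since $\hat\mu$ is Lipschitz and bounded by $1$, we have $\sup_I|\hat\mu|^{q+1}\le C\int_I|\hat\mu|^q$ on every unit interval $I$.

Let $\sigma_j(dx)=N^\alpha\Psi(x/N)P[X\in dx]$, so that $V_j=\hat\sigma_j$ in (3). This measure lives on $[-2N,2N]$. By (1), it has total mass $O(1)$ and gives mass $O(N^{-\beta})$ to each unit interval. Hölder's inequality yields

$$\iint|\hat\mu(x-y)|\,\sigma_j(dx)\sigma_j(dy)\le C\big(N^{-\beta}N^{1-d}\big)^{1/(q+1)}=CN^{-4\eta}.$$

Expanding the squares, we obtain for every $u$

$$\int\big(|V_j(t+u)|^2+N^{-2}|V_j'(t+u)|^2\big)\mu(dt)\le CN^{-4\eta}.$$

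Put $S_j(t)=\sup\{|V_j(t+u)|:|u|\le N^{\eta-1}\}$. Integrating in $u$ and using (2) gives $\int S_j^2\,d\mu\le CN^{-3\eta}$. Hence $\sum_jN^{2\eta}S_j(t)^2<\infty$ for $\mu$-almost every $t$.

At such a point, $N^{-\alpha}|V_j(t+u)|\le CN^{-\alpha-\eta}$ for $|u|\le N^{\eta-1}$. For larger $|u|$, the same quantity is at most $CN^{-\alpha}\le C|u|^{\alpha/(1-\eta)}$. By (3),

$$h_\phi(t)\ge\min\{\alpha+\eta,\ \alpha/(1-\eta)\}>\alpha.$$

♢

For the converse, we must pass from a statement about each measure on $E$ to one sequence of functions that works at every point of $E$. Let $\mathcal F_j$ be the set of *nonnegative* functions $\hat g$, where $g$ is real, supported in $[-N,N]$, and satisfies $\|g\|_1\le1$ and $\|g\|_\infty\le N^{-\beta}$. This set is convex and contains $0$. By weak compactness in $L^2[-N,N]$, it is compact for locally uniform convergence.

**Lemma 7** *Let $0<\beta\le1$ and $\varepsilon>0$. Let $E$ be a $G_\delta$ set with $D(E)\le1-\beta$. Then there are $F_j\in\mathcal F_j$ such that every $t\in E$ satisfies $F_j(t)\ge N^{-3\varepsilon}$ for infinitely many $j$.*

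**Proof**

For a bounded set $A$ and $a>0$, put

$$C_a(A)=\inf\Big\{c>0:\ c\sum_j2^{aj}F_j>1\text{ on }A\text{ for some }F_j\in\mathcal F_j\Big\}.$$

This quantity is nondecreasing in $A$ and nonincreasing in $a$.

*Step 1: $C_\varepsilon(K)=0$ for every compact $K\subset E$.* Suppose that $C_\varepsilon(K)>c>0$. The finite sums $\sum2^{\varepsilon j}F_j$ form a convex subset of $C(K)$, disjoint from the open convex set of functions exceeding $1/c$ everywhere. A separating functional is bounded below on the latter set, so it is a positive measure. We obtain a probability measure $\mu$ on $K$ with

$$\int F\,d\mu\le N^{-\varepsilon}/c\qquad\text{for all }j\text{ and all }F\in\mathcal F_j.\tag{7}$$

Fix $0<\eta<\min(\beta,\varepsilon/4)$. For infinitely many $j$, the set $\{|x|\le N/2:|\hat\mu(x)|\ge N^{-\eta}\}$ has measure at least $N^{\beta-\eta}$. Otherwise we would have $\int_{-N/2}^{N/2}|\hat\mu|^{2/\eta}\le N^{\beta-\eta}+N^{-1}$ for all large $j$, and so $D(\mu)\ge1-\beta+\eta$.

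For such a $j$, take a subset $S$ of measure exactly $N^{\beta-\eta}$, and put $g=N^{-\beta}1_S\,\overline{\hat\mu}/|\hat\mu|$. Then

$$\int\hat g\,d\mu=\int g\,\hat\mu\ge N^{-2\eta}.$$

With $\tilde g(x)=\overline{g(-x)}$, the transform of $\operatorname{Re}(g*\tilde g)$ is

$$F(t)=\tfrac12\big(|\hat g(t)|^2+|\hat g(-t)|^2\big).$$

It belongs to $\mathcal F_j$, and $\int F\,d\mu\ge N^{-4\eta}/2$ by the Cauchy–Schwarz inequality. For large $j$ this contradicts (7).

*Step 2: if $A_n$ increases to a bounded set $A$ and $a'>a$, then $C_{a'}(A)\le\sup_nC_a(A_n)$.* Let $c$ exceed the supremum. Choose $F_j^n\in\mathcal F_j$ with $c\sum_j2^{aj}F_j^n>1$ on $A_n$. Passing to a subsequence, we may assume that $F_j^n\to F_j\in\mathcal F_j$ uniformly on $A$, for each $j$. Given $0<\delta<1$, choose first $l_k\uparrow\infty$ and then $n_k\uparrow\infty$ so that

$$\sum_k2^{-(a'-a)l_k}\le\delta,\qquad c\sum_{j<l_k}2^{aj}\sup_A|F_j^{n_k}-F_j|\le\delta.$$

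By convexity,

$$F_j^*=\frac1{1+\delta}\Big(F_j+2^{-(a'-a)j}\sum_{k:\,l_k\le j}F_j^{n_k}\Big)\in\mathcal F_j.$$

On $A_{n_k}$ we have

$$c(1+\delta)\sum_j2^{a'j}F_j^*\ \ge\ c\sum_{j<l_k}2^{aj}F_j+c\sum_{j\ge l_k}2^{aj}F_j^{n_k}\ >\ 1-\delta.$$

These sets exhaust $A$, so $C_{a'}(A)\le c(1+\delta)/(1-\delta)$. The claim follows.

*Step 3: $C_{2\varepsilon}(E\cap[-R,R])=0$ for every $R$.* Suppose that this quantity exceeds $c>0$. Write $E=\bigcap_{m\ge1}O_m$ with $O_m$ open, and put $a_m=\varepsilon(1+2^{-m})$ and $L_0=[-R,R]$. Each $O_m$ is an increasing union of compact sets. By Step 2, we can successively choose compact sets $L_m\subset L_{m-1}\cap O_m$ with

$$C_{a_m}(E\cap L_m)>c.$$

The set $K=\bigcap L_m$ is a compact subset of $E$. By Step 1, it lies in an open set of the form $\{c\sum2^{\varepsilon j}F_j>1\}$. This open set contains some $L_m$, and so $C_{a_m}(L_m)\le c$. This is a contradiction.

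Finally, for $R=1,2,\dots$ choose $F_j^R\in\mathcal F_j$ with $\sum_j2^{2\varepsilon j}F_j^R>4^R$ on $E\cap[-R,R]$. Put $F_j=\sum_R2^{-R}F_j^R\in\mathcal F_j$. Then $\sum_j2^{2\varepsilon j}F_j=\infty$ on $E$, which proves the lemma. ♢

**Theorem 8** *Let $0<\alpha<\infty$ and $0\le\beta\le1$. A set $E\subset\mathbb R$ is the critical set of a symmetric law satisfying (1) if and only if it is a symmetric $G_\delta$ set, contains $0$, and satisfies*

$$D(E)\le1-\beta.$$

*The law can then be chosen to satisfy (5).*

**Proof**

Necessity follows from Section 2.1 and Lemmas 2 and 6. For sufficiency with $\beta=0$, apply the construction of Theorem 5 to the function equal to $\alpha$ on $E$ and to $\infty$ elsewhere.

Let $\beta>0$, and write $E=\bigcap O_n$ with $O_n$ open, symmetric and decreasing. For each $n$, Lemma 7 gives $F_j^n\in\mathcal F_j$ such that every $t\in E$ satisfies $F_j^n(t)\ge N^{-1/n}$ for infinitely many $j$.

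Choose even functions $\chi_{n,m}=\hat k_{n,m}\in C_c^\infty(O_n)$ with values in $[0,1]$, such that each $t\in O_n$ has $\chi_{n,m}(t)=1$ for all large $m$. For fixed $m$, the conditions

$$\|k_{n,m}\|_1\le j,\qquad\int_{|x|>N}|k_{n,m}|\le N^{-m},\qquad\operatorname{dist}(\operatorname{supp}\chi_{n,m},\mathbb R\setminus O_n)\ge N^{-1/2}$$

hold for all $n\le m$ once $j$ is large. Let $m(j)$ be the largest $m\le j$ for which they hold, or $0$ if there is none. Then $m(j)\to\infty$, and

$$G_j=\sum_{n\le m(j)}2^{-n}N^{-1/n}\chi_{n,m(j)}F_j^n$$

is a $\beta$-sequence by Young's convolution inequality. Also $0\le G_j\le1$.

Let $t\in E$. All terms are nonnegative, so for each $n$ we have $G_j(t)\ge2^{-n}N^{-2/n}$ for infinitely many $j$. Hence $e[G](t)=\alpha$.

Now let $t\notin O_l$ for some $l$. For $|u|<N^{-1/2}$, the terms with $n\ge l$ vanish at $t+u$, so $G_j(t+u)\le N^{-1/l}$. For $|u|\ge N^{-1/2}$, we have $N^{-\alpha}G_j(t+u)\le|u|^{2\alpha}$. Hence $e[G](t)\ge\min(\alpha+1/l,2\alpha)>\alpha$.

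Proposition 4 completes the proof. ♢

### 4.3 Power Law Densities

For power law densities we can describe the whole Hölder function. We use the Salem–Zygmund inequality (Kahane, 1985, Chapter 6): for real $c_1,\dots,c_M$ there are signs $\epsilon_k$ such that

$$\sup_y\Big|\sum_{k=1}^M\epsilon_kc_k\cos ky\Big|\le C\Big(\log(2M)\sum_kc_k^2\Big)^{1/2},\tag{8}$$

where $C$ is an absolute constant.

**Theorem 9** *Let $0<\alpha<\infty$, and let $h:\mathbb R\to[\alpha,\infty]$ be even with $h(0)=\alpha$. The following are equivalent:*

*(i) $h=h_\phi$ for a symmetric law with density $p(x)\asymp|x|^{-\alpha-1}$ as $|x|\to\infty$;*

*(ii) $h=h_f$ on $(0,\infty)$ for some continuous $f\in\bigcap_{s<\alpha+1/2}H^s(\mathbb R)$.*

*In (i) one can then take $p(x)\sim\frac\alpha2|x|^{-\alpha-1}$. Both conditions imply*

*(iii) $\dim\{h\le\alpha+\gamma\}\le2\gamma$ for every $\gamma\ge0$.*

*If $h$ is a pointwise limit of continuous functions, all three are equivalent.*

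**Proof**

Put $t_{j,k}=2\pi k/N$ for $k\ge1$. Identify an array $c_{j,k}\ge0$ with the functions $c_j$ that equal $c_{j,k}$ at $t_{j,k}$ and vanish elsewhere. We use the intermediate condition

$$h=e[c]\text{ on }(0,\infty)\text{ for some array with }\sum_kc_{j,k}^2\le2^{o(j)}.\tag{9}$$

*(i) implies (ii).* Remove a compactly supported part of the law. This changes $\phi$ by a smooth function, and Plancherel's theorem applies to the rest.

*(ii) implies (9).* Since $f\in H^s$ for some $s>1/2$, it is the Fourier transform of an integrable function. With $V_j$ as in (3), we have $\|V_j\|_2^2\le2^{o(j)}/N$ and $\|V_j'\|_2\le2N\|V_j\|_2$. Let $c_{j,k}$ be the supremum of $|V_j|$ on $[t_{j,k}-2\pi/N,t_{j,k}]$. By (2), both $\sum_kc_{j,k}^2$ and $\sup|V_j|$ are at most $2^{o(j)}$.

Changing $u$ by at most $2\pi/N$ changes $N^{-1}+|u|$ by a bounded factor. Hence $h_f=e[V]=e[c]$ on $(0,\infty)$.

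*(9) implies (i).* Discarding the entries with $k>4^j$ changes no exponent. Choose an even, smooth $w$ supported in $[-1,1]$ whose integer translates sum to $1$. Then $\hat w(0)=1$, and $\hat w(2\pi k)=0$ for integers $k\ne0$. With signs given by (8), put

$$g_j(x)=\frac2Nw(x/N)\sum_k\epsilon_{j,k}c_{j,k}\cos(t_{j,k}x).$$

This function is supported in $[-N,N]$ and bounded by $2^{o(j)}/N$. Its transforms therefore form a $1$-sequence, given by

$$G_j(t)=\sum_k\epsilon_{j,k}c_{j,k}\big(\hat w(Nt-2\pi k)+\hat w(Nt+2\pi k)\big).$$

Since $|G_j(t_{j,k})|=c_{j,k}$, we have $e[G]\le e[c]$. For $t>0$ and either sign,

$$N^{-1}+|t_{j,k}-t|\le(N^{-1}+|u|)\big(1+|N(t+u)\pm2\pi k|\big).$$

The rapid decay of $\hat w$ now gives $e[G](t)\ge e[c](t)$. Proposition 4 with $\beta=1$ yields (i), with $p(x)\sim\frac\alpha2|x|^{-\alpha-1}$.

*(9) implies (iii).* Let $r>\alpha$ and $2(r-\alpha)<d<2r$. Put $\rho_{j,k}=(N^{-\alpha}c_{j,k})^{1/r}$. Whenever $\rho_{j,k}\ge1/N$, let $I_{j,k}$ be the open interval with center $t_{j,k}$ and radius $\rho_{j,k}$. Summing over these intervals,

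$$\sum\rho_{j,k}^d\le\sum_jN^{2r-d-2\alpha}\sum_kc_{j,k}^2<\infty.\tag{10}$$

If $t>0$ lies in only finitely many of them, then $\rho_{j,k}\le N^{-1}+|t-t_{j,k}|$ for all but finitely many pairs $(j,k)$, and so $h(t)\ge r$. Thus (10) gives $\dim\{h<r\}\le d$. Letting $d\downarrow2(r-\alpha)$ and then $r\downarrow\alpha+\gamma$ gives (iii).

*(iii) implies (9) if $h=\lim h_m$ with $h_m$ continuous.* Use the triples (6), with $K$ replaced by

$$K=\{t\in[1/m,m]:h_l(t)\le\alpha+\gamma\text{ for all }l\ge m\}.$$

This set is compact, and its dimension is at most $2\gamma$ by (iii). Since $h_m$ converges, both sides of (4) still equal $h(t)$ for $t>0$.

Cover each $K_n$ by finitely many intervals $|t-t_{j,k}|<2\pi2^{-j}$ that meet it, with

$$\sum2^{-2j(\gamma_n+1/n)}\le1.$$

The orders $j$ can be taken larger than all those used for earlier $n$. They can also be taken so large that the centers are at distance at least $2^{-j/n}$ from $\mathbb R\setminus U_n$. Put $c_{j,k}=2^{-j(\gamma_n+1/n)}$ for the selected pairs, and $c_{j,k}=0$ otherwise. Then $\sum_kc_{j,k}^2\le1$, and Lemma 3 gives (9). ♢

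Theorem 5 might suggest that the last assertion extends from limits to lower limits. It does not.

**Proposition 10** *Let $h=\alpha$ at $0$ and at the Liouville numbers, and let $h=\infty$ elsewhere. Then $h$ satisfies the conditions of Theorem 5 and condition (iii) of Theorem 9, but not condition (i).*

**Proof**

The Liouville numbers form a symmetric, dense $G_\delta$ set of dimension zero. This gives the first two assertions.

Suppose that (9) holds, and choose $r>\alpha$ and $d<1$ as in (10). Discard finitely many intervals $I_{j,k}$ so that the rest satisfy $\sum\rho_{j,k}^d\le1/4$. Their union $O$ has measure at most $1/2$ and contains all positive Liouville numbers. Let $Q$ be the support of Lebesgue measure restricted to $[1,2]\setminus O$. It is nonempty, perfect, nowhere dense and disjoint from $O$.

Each bounded gap $J$ of $Q$ is covered, up to a null set, by the remaining intervals that it contains. If $\rho_J$ is the largest of their radii, then

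$$|J|\le2\rho_J^{1-d}\sum\rho_{j,k}^d\le\rho_J^{1-d}.$$

The endpoints of the gaps are dense in $Q$, even after finitely many gaps are omitted. By Baire's theorem, some $t\in Q$ satisfies $\operatorname{dist}(t,J)<|J|$ for infinitely many $J$. For the largest interval $I_{j,k}$ in such a gap,

$$N^{-\alpha}c_{j,k}=\rho_J^r,\qquad N^{-1}+|t-t_{j,k}|\le3\rho_J^{1-d}.$$

Since $\rho_J\to0$, we get $h(t)\le r/(1-d)$. Since $t\notin O$, we also have $h(t)\ge r>\alpha$. But $h$ takes no such value. ♢

## 5 Applications

### 5.1 Computing the Criterion

A measure has finite $d$-energy, $0<d<1$, exactly when $\int|\hat\mu(x)|^2|x|^{d-1}dx<\infty$ (Mattila, 2015). Together with Frostman's lemma, this gives for nonempty Borel sets

$$\dim E\le D(E)\le\dim\langle E\rangle,\tag{11}$$

where $\langle E\rangle$ is the additive group generated by $E$. The right inequality holds because every $\mu^{*k}$ is carried by $\langle E\rangle$.

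For an integer $\ell\ge3$, let

$$\mathcal C_\ell=\Big\{\sum_{k\ge1}\omega_k\ell^{-k}:\omega_k\in\{0,1\}\Big\}.$$

This Cantor set has dimension $\log2/\log\ell$, and $\mathcal C_3$ is a scaled copy of the middle-third set.

**Corollary 11** *Let $0<\alpha<\infty$ and $0<\beta\le1$. Among symmetric laws satisfying (1), the largest Hausdorff dimension of a critical set is $1-\beta$. No such critical set contains a nondegenerate affine image of any $\mathcal C_\ell$, or the support of a compactly supported probability measure whose Fourier transform decays like a power.*

**Proof**

The upper bound follows from Theorem 8 and (11). There is a Borel additive subgroup of $\mathbb R$ of dimension $1-\beta$ (Erdős and Volkmann, 1966). By translation invariance, it contains compact sets $K_n\subset[-1/n,1/n]$ with $\dim K_n\to1-\beta$. The compact set $\{0\}\cup\bigcup_n(K_n\cup-K_n)$ has dimension $1-\beta$, and it is a critical set by (11) and Theorem 8.

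Power decay of $\hat\mu$ gives $D(\mu)=1$. It remains to show that $D(\mathcal C_\ell)=1$, since $D$ is invariant under affine maps. This is a simple case of a known property of self-similar measures (Tsujii, 2015).

The coin-tossing measure on $\mathcal C_\ell$ satisfies $|\hat\mu(x)|=\prod_{k\ge1}|\cos(x\ell^{-k}/2)|$. Therefore

$$\int_0^{2\pi\ell^n}|\hat\mu|^q\le2\pi\ell^nT_n,\qquad T_n=\int_0^1\prod_{k=0}^{n-1}|\cos(\pi\ell^ky)|^q\,dy.$$

Substitute $y=(z+i)/\ell$ for $0\le i<\ell$. At most one of these $\ell$ points is at distance less than $1/(2\ell)$ from an integer. Hence

$$\ell T_n\le\kappa_qT_{n-1},\qquad\kappa_q=1+(\ell-1)\cos^q\frac\pi{2\ell}.$$

The integral is thus at most $2\pi\kappa_q^n$. Since $\kappa_q\to1$ as $q\to\infty$, we get $D(\mu)=1$. ♢

### 5.2 Two Classes of Distributions

**Second order Pareto tails.** A standard assumption in tail estimation (Hall, 1982) is

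$$P[|X|>x]=cx^{-\alpha}\big(1+O(x^{-\delta})\big),\qquad c,\delta>0.$$

It implies (1) with $\beta=\min(\delta,1)$. Thus any power rate of convergence to the Pareto tail excludes all the Cantor sets of Corollary 11 from the critical set. Without a rate, every symmetric $G_\delta$ set containing $0$ occurs.

**Series of Riemann type.** For real $\theta>1$ and $\kappa\ge1$, the function $\sum_{n\ge1}n^{-\theta}\cos(n^\kappa t)$ is a multiple of a characteristic function. The law satisfies (1) with $\alpha=(\theta-1)/\kappa$ and $\beta=1/\kappa$. The set of least regular points therefore has $D\le1-1/\kappa$ and obeys the exclusions of Corollary 11, whether or not $\kappa$ is an integer.

## Discussion and Conclusions

We summarize what has been obtained for symmetric laws with $\lambda_+>0$.

- Positive definiteness adds only two constraints to those on the Hölder function of a continuous function: evenness and a minimum at the origin. At the level of pointwise exponents, the maximum property of Gonçalvès and Riedi cannot be improved, even for asymptotically Pareto tails.
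- Under (1), the critical sets are characterized for every $\beta\in[0,1]$. For $0<\beta<1$, sets of dimension $1-\beta$ occur, while some sets of arbitrarily small dimension are excluded.
- For power law densities, the problem is equivalent to prescribing exponents in a Sobolev class. Jaffard's dimension bound is sufficient for pointwise limits of continuous functions, but not for all lower limits.

We have not described the exponents above $\alpha$ when $0<\beta<1$, nor treated laws with $\lambda_+=0$.
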